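\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsfonts}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Off-grid multi-band signals in stable dictionaries]{Sharp MSE asymptotics for off-grid multi-band signals in stable dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The best linear model for $N$ samples of a process whose spectrum is the indicator of a union $\Omega$ of $J$ bands depends on $\Omega$. In compressive acquisition the dictionary is fixed before the bands are known. We determine what this costs, for a fixed set of bands in an unknown position and $N\to\infty$. We allow dictionaries with at most $N+N^{\beta+o(1)}$ atoms, $0\le\beta\le1$, from which a sub-dictionary with lower Riesz bound $N^{-o(1)}$ is chosen once the position is known. For tight frames and the critical number $N|\Omega|$ of atoms, the least mean squared error (MSE) is $\pi^{-2}J(1-\beta+\beta\log2+o(1))\log N$. In particular, at the critical number no orthonormal basis improves on the discrete Fourier transform to leading order. For frames with condition number at most a fixed $\kappa>1$, lowering the MSE to $\varepsilon J\log N$ takes $\pi^{-2}J(2-\beta+o(1))\log N\log(1/\varepsilon)$ further atoms, as $N\to\infty$ and then $\varepsilon\to0$. Thus the Landau--Widom term doubles for bases, and is recovered with $N+o(N)$ atoms. The lower bounds hold on average over the position, and the upper bounds hold for every position.
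\end{abstract}

\maketitle

\section{Introduction}

Slepian's \emph{discrete prolate spheroidal sequences} \cite{Slepian} give the best linear model for finitely many samples of a band-limited process, provided that the band is known. In compressive acquisition it is not, and a single dictionary has to serve all supports. The discrete Fourier transform (DFT) leaks energy across the edges of the bands, which led Davenport and Wakin \cite{DW} to replace it with modulated Slepian sequences. Abreu and Romero \cite{AR} bounded the mean squared error (MSE) of that dictionary with the critical number of sequences, for bands aligned with its grid.

In this article we ask how well \emph{any} stable dictionary can perform when the bands lie off the grid. For a fixed set of bands in an unknown position, we find the answer in the Landau--Widom regime as a function of the number $R$ of atoms beyond a basis: at the critical dimension for tight frames, and in the limit of high accuracy for well-conditioned frames. The reason for both answers is the same. The error is spread evenly over the dyadic distances from the band edges, between $1/N$ and $1$. With $R$ spare atoms, a dictionary can imitate the optimal basis at distances larger than $1/R$. At smaller distances it behaves like a basis, and each of its atoms is subject to a Hardy inequality.

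\section{Dictionaries for off-grid multi-band signals}
\label{sec_main}

Let $\T=\R/\Z$ and $e_\xi=(e^{2\pi i\xi t})_{t=0}^{N-1}$. For $v\in\C^N$ and $E\subseteq\T$ we write
\[
\widehat v(\xi)=\sum_t v(t)e^{-2\pi i\xi t},\qquad T_E=\int_E e_\xi e_\xi^*\,d\xi ,
\]
so that $\langle T_Ev,v\rangle=\int_E|\widehat v|^2$. A \emph{$J$-band set} $\Omega\subsetneq\T$ is a union of $J\ge1$ disjoint closed arcs $[\xi_i^-,\xi_i^+]$ of positive length. The endpoints are its \emph{edges}. If $\mathbf x$ consists of $N$ consecutive samples of a centered stationary process with power spectrum $\mathbf 1_\Omega$, then $\mathbf x$ has covariance $T_\Omega$ and $\mathbb E\|\mathbf x\|^2=N|\Omega|$.

When $\Omega$ is known, the best subspace of a given dimension is spanned by the leading eigenvectors of $T_\Omega$ (the Karhunen--Lo\`eve basis). By the eigenvalue asymptotics of Slepian, Landau and Widom \cite{Slepian,LW} (see \cite{Basor} for Toeplitz matrices), for fixed $b\ge0$ the dimension and the MSE are related by
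\begin{equation}
\label{eq_LW}
\dim=N|\Omega|+\frac{Jb}{\pi^2}\log N,\qquad
\mathrm{MSE}\sim\frac J{\pi^2}\log(1+e^{-b})\log N .
\end{equation}
We use \eqref{eq_LW} only as a benchmark. Non-asymptotic eigenvalue bounds can be found in \cite{ZW,KRD,GHM}.

When $\Omega$ is not known, one fixes a \emph{dictionary} $(d_a)$ in $\C^N$ and chooses a set $S$ of atoms for each support. With $P_S$ the orthogonal projection onto their span, the MSE is
\[
\cE(S,\Omega)=\mathbb E\|\mathbf x-P_S\mathbf x\|^2=\tr(P_S^\perp T_\Omega).
\]
The dictionary of \cite{DW} divides the frequencies into blocks of width $2W$ and assigns $K$ modulated Slepian sequences to each block. If $K=\lfloor2NW\rfloor$ and the support consists of $L$ blocks, its relative MSE is $O(L\log N/K)$ \cite[Theorem 5.1]{AR}. The error is much smaller if $K$ exceeds $2NW$ by a fixed percentage \cite{DW,ZW}. For a known band, one can come close to the Slepian basis by adding logarithmically many vectors to the DFT vectors of that band \cite{ROAST}. Two works are closer to our question, because their bases do not depend on the band. Taub\"ock, Hlawatsch, Eiwen and Rauhut \cite{THER} search numerically for orthonormal bases with reduced leakage. Israel \cite{Israel} shows that the Coifman--Meyer basis on a Whitney partition nearly diagonalizes time and band limiting to a symmetric interval. We know of no earlier lower bound for this selection problem beyond \eqref{eq_LW}.

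We call a dictionary a \emph{$\kappa$-frame} if
\[
\kappa^{-2}\|v\|^2\le\sum_a|\langle v,d_a\rangle|^2\le\|v\|^2,\qquad v\in\C^N,
\]
and \emph{tight} if this holds with $\kappa=1$. A set $S$ of atoms is \emph{$\gamma$-stable} if $\|\sum_{a\in S}y_ad_a\|^2\ge\gamma\sum_{a\in S}|y_a|^2$ for all coefficients. If the dictionary is a basis, every $S$ is $\kappa^{-2}$-stable. Throughout, the integers $R=R_N\in[0,N]$ and the numbers $\gamma=\gamma_N\in(0,1]$ satisfy
\[
\frac{\log(1+R)}{\log N}\longrightarrow\beta\in[0,1],\qquad \gamma=N^{-o(1)} .
\]
The unknown position of the bands is modeled by the translates $\Omega_u=\Omega+u$, $u\in\T$. A \emph{$\gamma$-stable selection} is a measurable map $u\mapsto S_u$ whose values are $\gamma$-stable sets.

\begin{theorem}[MSE at the critical number of atoms]
\label{th_crit}
Put $c(\beta)=1-\beta+\beta\log2$.

\emph{(a)} Fix a $J$-band set $\Omega$. For all tight frames with at most $N+R$ atoms and all $\gamma$-stable selections with $|S_u|\le N|\Omega|$,
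\[
\int_\T\cE(S_u,\Omega_u)\,du\ge\frac J{\pi^2}\bigl(c(\beta)-o(1)\bigr)\log N .
\]

\emph{(b)} There are tight frames with at most $N+R$ atoms such that every fixed $J$-band set $\Omega$, for every $J$, admits $(\log N)^{-2}$-stable selections with $|S_u|\le N|\Omega|$ and
\[
\sup_{u\in\T}\cE(S_u,\Omega_u)\le\frac J{\pi^2}\bigl(c(\beta)+o(1)\bigr)\log N .
\]
For $\beta=0$ one can take the DFT basis.
\end{theorem}

By \eqref{eq_LW}, the Karhunen--Lo\`eve basis gains a factor $\log2$ over the DFT at the critical dimension. Theorem \ref{th_crit} says that an orthonormal basis keeps none of this gain once the bands move off the grid, even if the shape $\Omega$ is known in advance. The second result counts the atoms needed to go well below the critical error.

\begin{theorem}[The Landau--Widom term for a fixed dictionary]
\label{th_acc}
Let $\eta>0$ and write $\Lambda=\log(1/\varepsilon)$.

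\emph{(a)} Fix $\kappa\ge1$, a $J$-band set $\Omega$ and $0<\varepsilon<\varepsilon_0(\Omega,\kappa,\eta)$. For large $N$, every $\kappa$-frame with at most $N+R$ atoms and every $\gamma$-stable selection with $\int_\T\cE(S_u,\Omega_u)\,du\le\varepsilon J\log N$ satisfy
\[
\int_\T|S_u|\,du\ge N|\Omega|+\frac J{\pi^2}(2-\beta-\eta)\Lambda\log N .
\]

\emph{(b)} Fix $\kappa>1$ and $0<\varepsilon<\varepsilon_0(\kappa,\eta)$. There are $\kappa$-frames with at most $N+R$ atoms such that every fixed $J$-band set $\Omega$, for every $J$, admits for large $N$ a $(\log N)^{-2}$-stable selection with $\cE(S_u,\Omega_u)\le\varepsilon J\log N$ and
\[
|S_u|\le N|\Omega|+\frac J{\pi^2}(2-\beta+\eta)\Lambda\log N,\qquad\text{for all }u\in\T .
\]
\end{theorem}

In \eqref{eq_LW} this accuracy corresponds to $b=\Lambda+O(1)$. Not knowing the position of the bands therefore replaces $\log N$ by $\log(N^2/(1+R))$ in the second term of the dimension count.

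\section{Analysis of an arbitrary dictionary}
\label{sec_lower}

Fix $\Omega$, a $\kappa$-frame with at most $N+R$ atoms and a $\gamma$-stable selection. In this section and in the proofs of its lemmas, the constants in $\lesssim$ depend only on $\Omega$ and $\kappa$. Let $P_u=P_{S_u}$ and
\[
\cE_u=\tr(P_u^\perp T_{\Omega_u}),\qquad \cF_u=\tr(P_uT_{\Omega_u^c}).
\]
Stable sets are linearly independent, so
\begin{equation}
\label{eq_count}
\cF_u-\cE_u=|S_u|-N|\Omega| .
\end{equation}
The translations preserving $\Omega$ form a finite group $G=q^{-1}\Z/\Z$ (generically $q=1$). We write $|\xi|_G=\dist(\xi,G)$, and let $r_0$ be one tenth of the least distance between two edges. Set
\[
\rho=\frac{\gamma}{(1+R)\log N}=N^{-\beta+o(1)},\qquad Z_u=\{\xi:\dist(\xi,\partial\Omega_u)<3\rho\}.
\]
We estimate the contributions of $Z_u$ and of its complement separately, using four lemmas that are proved in Section \ref{sec_tech}. The first does not involve the dictionary.

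\begin{lemma}
\label{lem_far}
Fix $0<\mu\le1/2$ and let $H(\mu)=-\mu\log\mu-(1-\mu)\log(1-\mu)$. Uniformly in $u$ and in the orthogonal projection $P$,
\[
(1-\mu)\tr(P^\perp T_{\Omega_u\setminus Z_u})+\mu\tr(PT_{\Omega_u^c\setminus Z_u})\ge\frac J{\pi^2}\bigl(\beta H(\mu)-o(1)\bigr)\log N .
\]
\end{lemma}

Inside $Z_u$ we work with individual atoms. Let $(\phi_a)$ be the canonical dual frame, which has frame bounds $1$ and $\kappa^2$. The matrix $(\langle d_b,\phi_a\rangle)_{a,b}$ equals $1-Q$, where $Q$ is the orthogonal projection onto $\{y:\sum y_ad_a=0\}$. Hence the numbers $z_a=Q_{aa}\ge0$ satisfy $\sum z_a\le R$. If $v=\sum_{b\in S_u}y_bd_b$ and $a\notin S_u$, then $|\langle v,\phi_a\rangle|=|(Qy)_a|\le z_a^{1/2}\|y\|$. By stability,
\begin{equation}
\label{eq_key}
\|P_u\phi_a\|^2\le z_a/\gamma,\qquad a\notin S_u .
\end{equation}
This is our substitute for biorthogonality. Consider the measures $p_a=|\widehat\phi_a|^2d\xi$ and $p_a'=|\widehat d_a|^2d\xi$, and put
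\[
\delta_a(u)=\begin{cases}p_a'(\Omega_u^c),&a\in S_u,\\
\|T_{\Omega_u}^{1/2}P_u^\perp\phi_a\|^2,&a\notin S_u.\end{cases}
\]
The frame bounds and \eqref{eq_key} give
\begin{gather}
\label{eq_delta}
\sum_{a\in S_u}\delta_a(u)\le\cF_u,\qquad\sum_{a\notin S_u}\delta_a(u)\le\kappa^2\cE_u,\\
\label{eq_unused}
p_a(\Omega_u)\le2\delta_a(u)+2z_a/\gamma,\qquad a\notin S_u .
\end{gather}
Nothing has been assumed about the shape of the atoms. The next lemma shows that a small error forces most of them to be localized.

\begin{lemma}
\label{lem_loc}
There are points $c_a\in\T$ such that the tails $\tau_a(r)=(p_a+p_a')\{|\xi-c_a|_G>r\}$ satisfy
\[
\sum_a\tau_a(r)\lesssim\frac R\gamma+\frac1r\int_\T(\cE_u+\cF_u)\,du,\qquad 0<r\le1 .
\]
\end{lemma}

The last two lemmas limit how well a vector can be localized in frequency if it has energy near the ends of the time interval. The first is a discrete, truncated form of the sharp Hardy inequality for the half-Laplacian on a half-line (see \cite{BD}).

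\begin{lemma}
\label{lem_hardy}
Let $0<r\le1/(4q)$. There are weights $\omega(t)\gtrsim(t+1/r)^{-1}$, $t\ge0$, with
\[
2\sum_{t=0}^{N-1}\omega(t)\ge\pi^{-2}\log(Nr)-O(1),
\]
such that, for all $c\in\T$ and all $g\in\ell^2(\Z)$ supported on $t\ge0$,
\[
\int_\T\min\{|\xi-c|_G,r\}\,|\widehat g(\xi)|^2\,d\xi\ge\sum_t\omega(t)|g(t)|^2 .
\]
If $g$ is supported on $\{0,\dots,N-1\}$, then $\omega(t)$ can be replaced by $\omega(t)+\omega(N-1-t)$.
\end{lemma}

\begin{lemma}
\label{lem_depth}
Fix $\eta,\varepsilon\in(0,1/2)$ and let $N$ be large. Let $E=I+G$, where $I$ is an arc and $0<|I|\le M\le4\rho$. Suppose that $v\in\C^N$, $\|v\|\le\kappa$, and
\[
\int_{E^c}|\widehat v|^2\le2\varepsilon,\qquad\int_\T\min\{\dist(\xi,E),\rho\}\,|\widehat v(\xi)|^2\,d\xi\le\varepsilon M .
\]
Then, with $m=(1-\eta)\Lambda/(\pi^2M)$,
\[
\sum_{0\le t<\min\{m,N\}}\frac{|v(t)|^2+|v(N-1-t)|^2}{t+1/\rho}\lesssim\varepsilon^{\eta^{3/2}/3}M .
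\]
\end{lemma}

\subsection{Proof of Theorem \ref{th_crit}(a)}
Here $\phi_a=d_a$, and $\cF_u\le\cE_u$ by \eqref{eq_count}. We may assume that $\int\cE_u\,du\le J\log N$. Let $Z_u'=Z_u\cap\Omega_u$ and $Z_u''=Z_u\setminus\Omega_u$. By tightness, the contribution of $Z_u$ to $\cE_u+\cF_u$ is
\[
\mathcal N_u=\sum_a\Bigl(\|T_{Z_u'}^{1/2}P_u^\perp d_a\|^2+\|T_{Z_u''}^{1/2}P_ud_a\|^2\Bigr).
\]
If $a\in S_u$, the $a$-th term equals $p_a(Z_u'')$. If $a\notin S_u$, we use \eqref{eq_key} and the inequality $\|v-w\|^2\ge(1-\theta)\|v\|^2-\theta^{-1}\|w\|^2$ with $\theta=1/\log N$. In both cases the $a$-th term is at least
\begin{equation}
\label{eq_term}
(1-\theta)\min\{p_a(Z_u'),p_a(Z_u'')\}-\frac{z_a\log N}{\gamma}.
\end{equation}
We apply \eqref{eq_term} only when $\Omega_u$ has an edge at a point $c_a+y$ with $|y|\le\rho$, and bound the term by zero otherwise. These shifts $u$ fill $2J$ disjoint arcs of length $2\rho$. After integrating in $u$ and summing in $a$, the negative parts of \eqref{eq_term} amount to at most $4J\rho R\log N/\gamma\le4J$.

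Define a measure on $[-\rho,\rho]$ by $\nu_a(B)=p_a(c_a+B+G)$. If $c_a+y$ is an edge of $\Omega_u$, then all points of $c_a+y+G$ are edges with the same orientation. So the minimum in \eqref{eq_term} is at least $\min\{\nu_a[-\rho,y],\nu_a[y,\rho]\}$. The integral of the latter over $y$ is $\int|y-y_a|\,d\nu_a$, where $y_a$ is a median of $\nu_a$. With $r=\rho/\log N$,
\[
\int|y-y_a|\,d\nu_a\ge\int_\T\min\{|\xi-c_a-y_a|_G,r\}\,dp_a-r\,\tau_a(\rho).
\]
By Lemma \ref{lem_loc}, $r\sum_a\tau_a(\rho)=O(1)$. Since $\sum_a|d_a(t)|^2=1$ for every $t$, Lemma \ref{lem_hardy} bounds the sum of the integrals on the right from below by $\pi^{-2}\log(Nr)-O(1)$. Therefore
\[
\int_\T\mathcal N_u\,du\ge\frac{2J}{\pi^2}(1-\beta-o(1))\log N .
\]
Lemma \ref{lem_far} with $\mu=1/2$ gives
\[
\cE_u+\cF_u-\mathcal N_u\ge\frac{2J}{\pi^2}(\beta\log2-o(1))\log N .
\]
We add the two estimates and use $2\cE_u\ge\cE_u+\cF_u$. \qed

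\subsection{Proof of Theorem \ref{th_acc}(a)}
Let $\eta<1/2$ and $\varepsilon<1/8$. By \eqref{eq_count} we may assume that $\int(\cE_u+\cF_u)\,du\lesssim\Lambda\log N$.

\textbf{Step 1: widths.} Call $a$ \emph{good} if $z_a\le1/2$ and $\tau_a(\rho)\le\gamma/\log N$. By Lemma \ref{lem_loc}, there is an integer $m_0=N^{\beta+o(1)}$ that exceeds both $1/\rho$ and the number of atoms that are not good. For good $a$, let $\nu_a(B)=p_a(c_a+B+G)$ for $B\subseteq[-\frac1{2q},\frac1{2q}]$, and set
\begin{gather*}
k_a(y)=\min\{\nu_a(-\infty,y),\nu_a(y,\infty)\},\\
M_a=\int_{-2\rho}^{2\rho}\min\{1,k_a(y)/\varepsilon\}\,dy .
\end{gather*}
Since $\langle d_a,\phi_a\rangle=1-z_a$, the mass of $\nu_a$ is at least $1/4$. Hence $I_a=\{k_a\ge\varepsilon\}$ is an interval of positive length, contained in $[-\rho,\rho]$ for large $N$, and
\[
|I_a|\le M_a,\qquad\nu_a(I_a^c)=2\varepsilon,\qquad\int\min\{\dist(y,I_a),\rho\}\,d\nu_a\le\varepsilon M_a .
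\]
Thus Lemma \ref{lem_depth} applies to $\phi_a$, with $m_a=(1-\eta)\Lambda/(\pi^2M_a)$.

\textbf{Step 2: the widths have a large sum.} We claim that, for small $\varepsilon$,
\begin{equation}
\label{eq_widths}
\sum_{a\text{ good}}M_a\ge\frac{2(1-2\eta)\Lambda}{\pi^2}(1-\beta-o(1))\log N .
\end{equation}
We may assume that $\beta<1$. For an integer $m\in[m_0,N/2]$, consider the vectors that are supported on the first and the last $m$ samples and are orthogonal to $\phi_a$ whenever $a$ is not good or $m_a<m$. Summing the lower frame bound of $(\phi_a)$ over an orthonormal basis of this space gives
\[
2m-m_0-\#\{a:m_a<m\}\le\sum_{a:\,m_a\ge m}\ \sum_{t<m}\bigl(|\phi_a(t)|^2+|\phi_a(N-1-t)|^2\bigr),
\]
where $a$ runs over good atoms. Divide by $m(m+1)$ and sum over $m$. On the right, a pair $(a,t)$ occurs only if $t<m_a$, and then with total weight at most $1/\max\{t+1,m_0\}\le2/(t+1/\rho)$. By Lemma \ref{lem_depth},
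\[
2\log\frac N{m_0}-O(1)\le\Bigl(\frac{\pi^2}{(1-\eta)\Lambda}+C\varepsilon^{\eta^{3/2}/3}\Bigr)\sum_{a\text{ good}}M_a ,
\]
and \eqref{eq_widths} follows.

\textbf{Step 3: wide atoms are selected from both sides.} Fix $i\le J$. For $\xi\in\T$ let $u^\pm=\xi-\xi_i^\pm$, so that a band of $\Omega_{u^+}$ ends at $\xi$ and a band of $\Omega_{u^-}$ starts there. Let
\[
B_i(\xi)=\{a\in S_{u^+}\cap S_{u^-}:a\text{ good},\ |\xi-c_a|_G\le2\rho\}.
\]
If $a$ is good and $\xi\in c_a+y+G$ with $|y|\le2\rho$, then $p_a(\Omega_{u^\pm})\ge k_a(y)-\tau_a(r_0)$ for both signs. By \eqref{eq_unused}, either $a\in B_i(\xi)$ or
\[
k_a(y)\le\tau_a(r_0)+\frac{2z_a}\gamma+2\sum_\pm\mathbf 1_{\{a\notin S_{u^\pm}\}}\,\delta_a(u^\pm).
\]
We integrate over $|\xi-c_a|_G\le2\rho$ and sum over $a$. By Lemma \ref{lem_loc} and the choice of $\rho$, the first two terms contribute $O_\varepsilon(1)$. Using \eqref{eq_delta} and the hypothesis on the MSE for the third, we obtain
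\begin{equation}
\label{eq_B}
q\sum_{a\text{ good}}M_a\le\int_\T|B_i(\xi)|\,d\xi+4\kappa^2J\log N+O_\varepsilon(1).
\end{equation}
Write $B=B_i(\xi)$ and $Y^\pm=\xi+G\pm(0,3\rho)$. We have $P_B\le P_{u^\pm}$ and, by stability, $P_B\le\gamma^{-1}\sum_{a\in B}d_ad_a^*$. Each $p_a'$ with $a\in B$ has mass at most $\gamma/\log N$ outside $Y^+\cup Y^-$. Hence
\[
\tr(P_{u^+}T_{Y^+})+\tr(P_{u^-}T_{Y^-})\ge\tr(P_BT_{Y^+\cup Y^-})\ge\Bigl(1-\frac1{\log N}\Bigr)|B| .
\]
For a given $u$, the $2J$ sets $u+\xi_i^\pm+G\pm(0,3\rho)$ cover $Z_u\setminus\Omega_u$ exactly $q$ times. Integrating in $\xi$, summing in $i$ and using \eqref{eq_B}, we get
\[
\int_\T\tr(P_uT_{Z_u\setminus\Omega_u})\,du\ge J(1-o(1))\sum_{a\text{ good}}M_a-C\log N
\]
for large $N$, with $C=C(\Omega,\kappa)$.

\textbf{Step 4: conclusion.} Since $H(\varepsilon)\ge\varepsilon\Lambda$, Lemma \ref{lem_far} with $\mu=\varepsilon$ gives
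\[
\tr(P_uT_{\Omega_u^c\setminus Z_u})\ge\frac J{\pi^2}(\beta\Lambda-o(1))\log N-\frac{\cE_u}\varepsilon .
\]
Together with Step 3, \eqref{eq_widths} and \eqref{eq_count}, this shows that for large $N$
\[
\int_\T|S_u|\,du-N|\Omega|\ge\Bigl(\frac{J\Lambda}{\pi^2}(2-\beta-4\eta)-C'\Bigr)\log N,
\]
with $C'=C'(\Omega,\kappa)$. It remains to take $\varepsilon$ small and to rename $\eta$. \qed

\section{Optimal dictionaries}
\label{sec_upper}

We split $\C^N$ according to the distance from the ends of the time interval. All the redundancy is spent on the $n$ or so samples closest to the ends. If $\beta>0$, let $n$ be the largest power of two not exceeding $R/\log N$. If $\beta=0$, let it be the largest one not exceeding $\log N$. In both cases $n=N^{\beta+o(1)}$, $n\to\infty$ and $n/N\to0$. Only large $N$ need to be considered.

\subsection{A lapped basis}
We use the folding technique of Coifman--Meyer and Malvar \cite{CM,Malvar}, on a partition refined towards the endpoints as in \cite{CM,Israel}. As in the construction of Meyer wavelets, we fold the two ends onto each other. Each atom then has one frequency $\theta$, rather than the pair $\pm\theta$.

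Let $\mathrm d(t)=\min\{t+\frac12,N-t-\frac12\}$ and $0<\eta\le1/4$. Put
\[
\alpha_0=0,\quad\alpha_1=n/2,\quad\alpha_{j+1}=\lceil(1+\eta)\alpha_j\rceil\ \ (1\le j<j_*),\quad\alpha_{j_*+1}=N/2,
\]
where $j_*\ge1$ is any index with $\alpha_{j_*}\le N/4$. Fix a smooth non-decreasing function $\vartheta$ that vanishes on $(-\infty,-1]$ and satisfies $\vartheta(x)+\vartheta(-x)=\pi/2$. Let $\vartheta_j(x)=\vartheta(4(x-\alpha_j)/(\eta\alpha_j))$ for $1\le j\le j_*$, and $\vartheta_0=\pi/2$, $\vartheta_{j_*+1}=0$. The transition intervals of the $\vartheta_j$ are disjoint. For $0\le j\le j_*$ define
\[
w_j=\sin\vartheta_j\cos\vartheta_{j+1},\qquad n_j=2(\alpha_{j+1}-\alpha_j),\qquad\Theta_j=n_j^{-1}(\Z+\tfrac12)\subset\T .
\]
For $\theta\in\Theta_j$ let $\psi_{j,\theta}(t)=w_j(\mathrm d(t))\chi_{j,\theta}(t)$, where
\[
\chi_{j,\theta}(t)=n_j^{-1/2}\begin{cases}e^{2\pi i\theta t},&t<N/2,\\ e^{2\pi i\theta(t-N+2\alpha_{j+1})},&t\ge N/2.\end{cases}
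\]

The vectors $\psi_{j,\theta}$ form an orthonormal basis. Indeed, the restrictions of the $\chi_{j,\theta}$ to the blocks $\{\alpha_j<\mathrm d(t)\le\alpha_{j+1}\}$ do, because the translation in their definition joins the two halves of a block into $n_j$ consecutive integers. Let $t<N/2$ have $\mathrm d(t)$ in the transition interval of $\vartheta_j$, and pair it with $t'=t+N-2\alpha_j$. Then $\mathrm d(t)+\mathrm d(t')=2\alpha_j$, so one point of the pair lies in block $j-1$ and the other in block $j$. Moreover, $\chi_{j-1,\theta}(t')=\chi_{j-1,\theta}(t)$ and $\chi_{j,\theta}(t')=-\chi_{j,\theta}(t)$. With $\varphi=\vartheta_j(\mathrm d(t))$, the values of $\psi_{j-1,\theta}$ and $\psi_{j,\theta}$ on the pair are therefore
\[
\chi_{j-1,\theta}(t)(\cos\varphi,\sin\varphi)\quad\text{and}\quad\chi_{j,\theta}(t)(\sin\varphi,-\cos\varphi).
\]
Thus the new system is obtained from the old one by applying an orthogonal $2\times2$ matrix on each pair.

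To estimate errors we use the following observation. Suppose that $|\widehat\psi_\theta(\xi)|^2\le K(\xi-\theta)/m$ for $\theta$ in a grid of $m$ equispaced points, and let $b\ge0$. For fixed $y$, the set $\{\theta\notin\Omega:\theta+y\in\Omega\}$ lies in $J$ arcs of length $|y|$. Hence
\begin{equation}
\label{eq_discard}
\sum_{\dist(\theta,\Omega)>b}\int_\Omega|\widehat\psi_\theta|^2\le J\int_{b<|y|\le1/2}K(y)\Bigl(|y|+\frac1m\Bigr)dy .
\end{equation}
The number of remaining $\theta$ is at most $m|\Omega|+J(2bm+1)$.

Let $\cV$ be the span of the $\psi_{0,\theta}$, so that $\dim\cV=n$. The next lemma provides a redundant frame of $\cV$ that performs like the Karhunen--Lo\`eve basis. The one after it sharpens the windows of the other blocks. Both are proved in Section \ref{sec_tech}.

\begin{lemma}
\label{lem_end}
\emph{(i)} For every $J$-band set $\Omega$,
\[
\sum_{\theta\in\Theta_0\setminus\Omega}\int_\Omega|\widehat\psi_{0,\theta}|^2\le\frac J{\pi^2}\log n+O_{J,\eta}(1).
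\]
\emph{(ii)} Let $\beta>0$, and fix $0<\mu\le1/2$ and $\eta'>0$. There is a tight frame of $\cV$ with at most $4n$ atoms and the following property. For every $J$-band set $\Omega$ and large $N$, it contains orthogonal atoms of norm $(\log N)^{-3/4}$ whose span $U$ satisfies
\begin{align*}
\dim U&\le n|\Omega|+J+\frac J{\pi^2}\log\frac{1-\mu}\mu\,\log n,\\
\tr\bigl((P_\cV-P_U)T_\Omega\bigr)&\le\frac J{\pi^2}\Bigl(\log\frac1{1-\mu}+\eta'\Bigr)\log n .
\end{align*}
The threshold for $N$ depends on $\Omega$ only through a lower bound for the distances between its edges.
\end{lemma}

\begin{lemma}
\label{lem_filter}
Let $w$ be a smooth function supported in $[1-\eta,2]$ with $|\widehat w(y)|\le A(1+|y|)^{-2}$, and let $L\ge4$ be an integer. There is a smooth function $\widetilde w$, supported in $[\eta,1/\eta]$, such that
\[
|\widehat{\widetilde w}(y)|\le\frac{CAL^3e^{-L}}{(1+|y|)^2}\qquad\text{for }|y|>b_L:=\frac L{\pi^2(1-2\eta)}+2\eta L,
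\]
and $\|\widetilde w-w\|_\infty\to0$ as $L\to\infty$, uniformly in $w$ for fixed $A$ and $\eta$.
\end{lemma}

\subsection{Proof of Theorem \ref{th_crit}(b)}
For the DFT basis, \eqref{eq_discard} with $b=0$ and $K(y)=\sin^2(\pi Ny)/\sin^2(\pi y)$ gives the error $J\pi^{-2}\log N+O(J)$ with at most $N|\Omega|+J$ atoms. Removing an atom raises the error by at most $1$. This settles the case $\beta=0$.

For $\beta>0$ take $j_*=1$ and $\eta=1/4$. The dictionary consists of the $\psi_{1,\theta}$ and the frame of Lemma \ref{lem_end}(ii) with $\mu=1/2$. It is tight and has at most $N+3n\le N+R$ atoms. The $\psi_{1,\theta}$ are modulations of one window, and $K(y)=|\sum_tw_1(\mathrm d(t))e^{-2\pi iyt}|^2$. Summation by parts gives
\[
K(y)=\frac{\sin^2(\pi Ny)+O(n|y|)}{\sin^2(\pi y)}\quad\text{for }|y|\le\frac1n,
\]
and $K(y)=O(n^{-2}y^{-4})$ for $1/n\le|y|\le1/2$. Also $\int K\le N$. By \eqref{eq_discard}, keeping the $\theta\in\Omega_u$ leaves an error of at most $J\pi^{-2}\log(N/n)+O(J)$ in $\cV^\perp$. We add the atoms supplied by the lemma for $\Omega_u$, and then remove at most $2J$ atoms so that $|S_u|\le N|\Omega|$. For large $N$ and all $u$, the error is at most
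\[
\frac J{\pi^2}\Bigl(\log\frac Nn+(\log2+\eta')\log n\Bigr)+O(J).
\]
The threshold for $N$ is uniform over sets whose edges are $\eta'$-separated. So we can let $\eta'\to0$ slowly with $N$, in a way that does not depend on $\Omega$. \qed

\begin{remark}
If $\beta=1$, for instance $R=\lfloor N/\log N\rfloor$, the same proof with $\mu=(1+e^b)^{-1}$ gives, for each fixed $b\ge0$, tight frames that attain \eqref{eq_LW} for all multi-band sets simultaneously.
\end{remark}

\subsection{Proof of Theorem \ref{th_acc}(b)}
Take $j_*$ as large as possible and $L=\lceil(1+\eta)\Lambda/2\rceil$. Call $j$ \emph{regular} if $n/\eta\le\alpha_j\le\eta N/4$. There are $O_\eta(\log N)$ indices, and all but $O_\eta(1)$ are regular. For regular $j$ apply Lemma \ref{lem_filter} to $w(x)=w_j(\alpha_jx)$, with $A=O_\eta(1)$, and put $\widetilde w_j(x)=\widetilde w(x/\alpha_j)$. For the other $j\ge1$ let $\widetilde w_j=w_j$. The vectors
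\[
\widetilde\psi_{j,\theta}(t)=\widetilde w_j(\mathrm d(t))\chi_{j,\theta}(t),\qquad j\ge1,
\]
lie in $\cV^\perp$, because the modified windows vanish on the support of $w_0$.

On each half of the time interval, the modulus of $\sum_\theta y_\theta\chi_{j,\theta}$ has period $n_j$ and energy $\|y\|^2$ per period. The support of $\widetilde w_j-w_j$ meets $O_\eta(1)$ periods, and every point lies in $O_\eta(1)$ of these supports. Therefore the operator $\psi_{j,\theta}\mapsto\widetilde\psi_{j,\theta}$ on $\cV^\perp$ differs from the identity by $O_\eta(\max_j\|\widetilde w_j-w_j\|_\infty)$. This tends to $0$ with $\varepsilon$, uniformly in $N$.

Our dictionary consists of the basis of $\cV^\perp$ that is \emph{dual} to $(\widetilde\psi_{j,\theta})$, and a tight frame of $\cV$. For $\beta>0$ we take the frame of Lemma \ref{lem_end}(ii) with $\mu=\eta'=\varepsilon$, and for $\beta=0$ the basis $(\psi_{0,\theta})$. For small $\varepsilon$, after multiplication by a constant close to $1$, this is a $\kappa$-frame with at most $N+R$ atoms.

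In $\cV$ we select as in Lemma \ref{lem_end}. This leaves an error of at most $\frac12\varepsilon J\log N$, with at most $n|\Omega|+J\pi^{-2}(\beta\Lambda+o(1))\log N$ atoms. For regular $j$ we keep the $\theta$ with $\dist(\theta,\Omega_u)\le b_L/\alpha_j$, and for the other $j\ge1$ we keep the $\theta\in\Omega_u$. The selected set is $(\log N)^{-2}$-stable for large $N$.

The error in $\cV^\perp$ is at most twice the sum of $\int_{\Omega_u}|\langle e_\xi,\widetilde\psi_{j,\theta}\rangle|^2d\xi$ over the discarded indices. By Poisson summation, \eqref{eq_discard} applies with $K(y)=C_\eta\alpha_j^2(1+\alpha_j|y|)^{-4}$ if $j$ is not regular. For regular $j$ we gain a factor $L^6e^{-2L}$ in the relevant range $|y|>b_L/\alpha_j$. So this error is at most
\[
C_\eta JL^6e^{-2L}\log N+O_\eta(J)\le\tfrac12\varepsilon J\log N,
\]
for small $\varepsilon$ and large $N$. Finally, $n_j/\alpha_j\le2(1+2\eta)\log(\alpha_{j+1}/\alpha_j)$ for regular $j$. Hence the number of atoms kept in $\cV^\perp$ exceeds $(N-n)|\Omega|$ by at most
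\[
4Jb_L(1+2\eta)\log\frac Nn+C_\eta J\log N\le\frac{2J}{\pi^2}\bigl(1-\beta+O(\eta)\bigr)\Lambda\log N .
\]
We add the two counts and rename $\eta$. \qed

\section{Conclusions and outlook}

We have found how the second-order term of the time-bandwidth dimension count depends on the redundancy of a stable dictionary. The main new step is the passage from \eqref{eq_key} to inequalities for individual atoms within distance about $1/R$ of the band edges, where the $R$ spare atoms have no effect on average.

Theorem \ref{th_crit} also bears on multitaper estimation \cite{Thomson}. If $P$ has rank $K=2NW-O(1)$, the estimator $K^{-1}\|P\mathbf x\|^2$ has the spectral window $K^{-1}\|Pe_\xi\|^2$. Since $\|Pe_\xi\|^2\le N$, the $L^1$ distance between this window and the ideal kernel of an arc $\Omega$ of length $2W$ is $(2\tr(P^\perp T_\Omega)+O(1))/K$. This is the quantity estimated in \cite{AR} for Thomson's tapers. Suppose that $W$ is fixed and that the tapers for all center frequencies are drawn from one orthonormal basis. Then, on average over the center and to leading order, their leakage is at least that of the smoothed periodogram, which is $1/\log2$ times Thomson's.

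Our results have limits that we have not removed. The set $\Omega$ is fixed as $N\to\infty$, and so is $\varepsilon$. As in \cite{AR}, the selected atoms depend on the support but not on the realization of the process. We do not know the constant of Theorem \ref{th_crit} for frames that are not tight. For $\beta<1$, we do not know whether exactly tight frames attain the constant of Theorem \ref{th_acc}.

\section{Technical lemmas}
\label{sec_tech}

\subsection{Wave packets at a band edge}
Let $P_+$ be the orthogonal projection of $L^2(\R)$ onto the functions $\int_0^\infty g(t)e^{-2\pi iyt}dt$, and let $P_-=1-P_+$. We use the classical diagonalization of $P_\pm$ by the Mellin transform. Put $\lambda=\lambda(s)=(1+e^{2\pi s})^{-1}$. For $h>0$ and $s\in\frac{2\pi}h\Z$, the functions
\[
F_s^+(y)=h^{-1/2}y^{-1/2+is}\,\mathbf 1_{(1,e^h)}(y),\qquad F_s^-(y)=iF_s^+(-y)
\]
form an orthonormal system. So do
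\[
\Phi_s^+=\sqrt\lambda\,F_s^++\sqrt{1-\lambda}\,F_s^-,\qquad\Phi_s^-=\sqrt{1-\lambda}\,F_s^+-\sqrt\lambda\,F_s^-,
\]
and we have
\begin{equation}
\label{eq_mellin}
\|P_-\Phi_s^+\|+\|P_+\Phi_s^-\|\le Ch^{-1/2}.
\end{equation}
To see this, identify $L^2(\R)$ with $L^2(\R;\C^2)$ by the Mellin transform on both half-lines. Continued through the lower half-plane, $y^{-1/2+is}$ becomes $ie^{\pi s}|y|^{-1/2+is}$ on the negative axis. Thus $P_+$ acts in the fiber over $s$ as the projection onto $(\sqrt\lambda,i\sqrt{1-\lambda})$, which is a Lipschitz function of $s$. The squared modulus of the Mellin transform of $F_s^+$ is a Fej\'er kernel of width $1/h$ centered at $s$. Its integral against $\min\{1,|s'-s|^2\}$ is $O(1/h)$, and \eqref{eq_mellin} follows.

For $F\in L^2(\R)$, $c\in\T$ and $\ell>0$, define $F_{\ell,c}\in L^2(\T)$ by $F_{\ell,c}(c+y)=\ell^{-1/2}F(y/\ell)$, $|y|\le1/2$. Write $\check f(t)=\int f(\xi)e^{2\pi i\xi t}d\xi$. Let $\ell\to0$, and let $\sigma$ be uniformly bounded sequences that tend to $1$ uniformly on $|t|\le A/\ell$, for every $A$. Then, for fixed $F$ and uniformly in $c$,
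\begin{equation}
\label{eq_zoom}
\sum_{t\ge0}\sigma(t)\check F_{\ell,c}(t)e^{-2\pi i\xi t}=(P_+F)_{\ell,c}+o(1)\quad\text{in }L^2(\T).
\end{equation}
The same holds for $t<0$ and $P_-$. If $\check F\in C_c^\infty(\R\setminus\{0\})$, this follows from Poisson summation. The general case follows by density, since all the maps involved are uniformly bounded.

\subsection{Proof of Lemma \ref{lem_far}}
We may assume that $\beta>0$. Let $\mathcal Af=\int f(\xi)e_\xi\,d\xi$, so that $T_E=\mathcal A\mathbf 1_E\mathcal A^*$. Fix $s_0$ and $h$. The number of scales $\ell=e^{-jh}$, $j\in\Z$, with $\max\{\rho,1/N\}\log N\le\ell\le1/\log N$ is $(\beta+o(1))h^{-1}\log N$. For each such scale, each edge $c$ of $\Omega_u$ and each $s\in\frac{2\pi}h\Z$ with $|s|\le s_0$, consider the pair $(F_s^\pm)_{\ell,c}$, and also this pair multiplied by $e^{-2\pi iN\xi}$. In each pair one function, called $f$, is supported in $\Omega_u\setminus Z_u$. The other, called $g$, is supported in $\Omega_u^c\setminus Z_u$.

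Take an unmodulated pair at a left edge. By \eqref{eq_mellin} and \eqref{eq_zoom}, up to errors $O(h^{-1/2})+o(1)$, the vector $v=\mathcal A(\Phi_s^+)_{\ell,c}$ has norm one, $\mathcal Af=\sqrt\lambda\,v$ and $\mathcal Ag=\sqrt{1-\lambda}\,v$. Hence
\[
(1-\mu)\|P^\perp\mathcal Af\|^2+\mu\|P\mathcal Ag\|^2\ge\min\{(1-\mu)\lambda,\mu(1-\lambda)\}-Ch^{-1/2}-o(1).
\]
Passing to a right edge exchanges $F_s^+$ and $F_s^-$. Modulation exchanges the roles of $P_+$ and $P_-$. Either change only replaces $s$ by $-s$ in the last bound.

Functions belonging to different edges or scales have disjoint supports. For a given edge and scale there are boundedly many functions, and their Gram matrix tends to the identity by the Riemann--Lebesgue lemma, because $N\ell\to\infty$. By Bessel's inequality,
\[
\sum_f\|P^\perp\mathcal Af\|^2\le(1+o(1))\tr(P^\perp T_{\Omega_u\setminus Z_u}),
\]
and similarly for the functions $g$. We sum over all pairs, divide by $\log N$, and let $N$, $h$ and $s_0$ tend to infinity, in this order. Since $|d\lambda|=2\pi\lambda(1-\lambda)\,ds$, the resulting lower bound is
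\[
\frac{4J\beta}{2\pi}\int_\R\min\{(1-\mu)\lambda,\mu(1-\lambda)\}\,ds=\frac{J\beta}{\pi^2}H(\mu).
\]
\qed

\subsection{Proof of Lemma \ref{lem_loc}}
Fix $a$ and put $B(r)=z_a/\gamma+r^{-1}\int\delta_a(u)\,du$. By \eqref{eq_delta}, it suffices to find $c_a$ with $\tau_a(r)\lesssim B(r)$. Since $\tau_a\le1+\kappa^2$, we only need to consider those $r$ for which $B(r)$ is less than a small constant. If there is such an $r$, then $B(1)$ is small and $\langle d_a,\phi_a\rangle\ge1/2$. So $p_a$ and $p_a'$ have masses comparable to $1$, and we normalize them to probability measures $p$ and $p'$. Whether or not $a\in S_u$, the definition of $\delta_a$ and \eqref{eq_unused} give
\begin{equation}
\label{eq_prod}
p(\Omega_u)\,p'(\Omega_u^c)\lesssim z_a/\gamma+\delta_a(u).
\end{equation}

The continuous function $|\Omega\setminus(\Omega+y)|$ equals $J|y|_G$ near $G$ and is positive elsewhere, so it is $\gtrsim|y|_G$. Integrating \eqref{eq_prod} in $u$, we get $\iint|\xi-\xi'|_G\,dp\,dp'\lesssim B(1)$. Hence there is a point $c$ with $\int|\xi-c|_G\,d(p+p')\lesssim B(1)$. Define measures on $[-r_0,r_0]$ by $\nu(Y)=p(c+Y+G)$ and $\nu'(Y)=p'(c+Y+G)$. Their masses are at least $1-O(B(1))\ge2/3$. We apply \eqref{eq_prod} with a right edge at $c+y$, and then with a left edge at $c+y$. This gives
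\[
\nu(-\infty,y)\,\nu'(y,\infty)+\nu(y,\infty)\,\nu'(-\infty,y)\lesssim z_a/\gamma+\delta^*(y),\qquad y\in\R,
\]
where $\int\delta^*\le2\int\delta_a$. (The left side vanishes for $|y|>r_0$.)

Let $y_0$ be a median of $\nu$. Averaging over $|y-y_0|<r/2$ yields $\nu'\{|y-y_0|>r/2\}\lesssim B(r)$. In particular, $\nu'\{|y-y_0|\le r/2\}\ge1/3$. Averaging over $r/2<|y-y_0|<r$ then yields $\nu\{|y-y_0|>r\}\lesssim B(r)$. So $c_a=c+y_0$ has the required property. \qed

\subsection{Proof of Lemma \ref{lem_hardy}}
After a modulation we may take $c=0$. The Fourier series of the periodized triangle function gives
\[
\min\{|\xi|_G,r\}=\sum_{k\ge1}a_k|1-e^{2\pi ik\xi}|^2,\qquad a_k=\frac{q\sin^2(\pi kr)}{\pi^2k^2}\,\mathbf 1_{q\Z}(k).
\]
So the integral in the statement equals $\sum_ka_k\sum_t|g(t)-g(t-k)|^2$. The terms with $0\le t<k$ give the first inequality, with $\omega(t)=\sum_{k>t}a_k$. If $g$ is supported on $\{0,\dots,N-1\}$, we keep the terms with $0\le t<\min\{k,N\}$ and those with $t\ge N$, and obtain the second one.

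A fixed proportion of the multiples $k$ of $q$ between $t+1/r$ and $3(t+1/r)$ have $\sin^2(\pi kr)\ge1/4$. Hence $\omega(t)\gtrsim(t+1/r)^{-1}$. Finally,
\[
2\sum_{t<N}\omega(t)\ge2\sum_{k\le N}ka_k=\frac2{\pi^2}\sum_{j\le N/q}\frac{\sin^2(\pi jqr)}j\ge\frac{\log(Nr)}{\pi^2}-O(1).
\]
\qed

\subsection{Proof of Lemma \ref{lem_depth}}
We combine Lemma \ref{lem_hardy} with the outer function that underlies the two-constants theorem. Regard $E$ as a periodic subset of $\R$, and let $\mathfrak h$ be its harmonic measure in the lower half-plane. Let $O$ be the $1$-periodic outer function with $|O|^2=\varepsilon^{\mathfrak h}$. Then $O\widehat v=\widehat g$ for a sequence $g$ supported on $t\ge0$, and $\|g\|^2\le(\kappa^2+2)\varepsilon$. For $c\in I$ we have $\min\{|\xi-c|_G,\rho\}\le M+\min\{\dist(\xi,E),\rho\}$. So Lemma \ref{lem_hardy} gives
\[
\sum_t\frac{|g(t)|^2}{t+1/\rho}\lesssim\varepsilon M .
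\]
Let $y_0=\sqrt\eta\,M/2$. On the line $\operatorname{Im}\zeta=-y_0$, the nearest interval of $E$ contributes at most $\frac2\pi\arctan(M/2y_0)$ to $\mathfrak h$, and the other intervals contribute $O(M^2)$. By the maximum principle, on and below that line,
\[
\mathfrak h\le\mathfrak h_0:=1-\tfrac2\pi\arctan\sqrt\eta+O(\rho^2).
\]
By Parseval's identity on horizontal lines, for all $y\ge0$,
\[
\sum_te^{-4\pi(y_0+y)t}|v(t)|^2\le\varepsilon^{-\mathfrak h_0}\sum_te^{-4\pi yt}|g(t)|^2 .
\]
We multiply by $4\pi e^{-4\pi y/\rho}$ and integrate in $y$. For large $N$ this gives
\[
\sum_{t<m}\frac{|v(t)|^2}{t+1/\rho}\lesssim e^{4\pi y_0m}\varepsilon^{1-\mathfrak h_0}M\lesssim M\exp\Bigl(\frac{2\Lambda}\pi\bigl((1-\eta)\sqrt\eta-\arctan\sqrt\eta\bigr)\Bigr).
\]
Since $\arctan\sqrt\eta\ge\sqrt\eta\,(1-\eta/3)$, the exponent is at most $-\eta^{3/2}\Lambda/3$. The same argument applies to $\overline{v(N-1-t)}$, whose Fourier transform has the same modulus as $\widehat v$. \qed

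\subsection{Proof of Lemma \ref{lem_end}}
(i) Let $y=\xi-\theta\in[-1/2,1/2]$. We always have $n|\widehat\psi_{0,\theta}(\xi)|^2=O(n^2)$. For $|y|\ge1/n$, two summations by parts give
\[
\sqrt n\,\widehat\psi_{0,\theta}(\xi)=\frac{1+e^{-2\pi iN\xi}+O_\eta(1/(n|y|))}{1-e^{-2\pi iy}},
\]
and hence
\[
n|\widehat\psi_{0,\theta}(\xi)|^2=\frac{1+\cos(2\pi N\xi)}{2\sin^2(\pi y)}+O_\eta\Bigl(\frac1{n|y|^3}\Bigr).
\]
After an integration by parts, the cosine contributes $O_J(N^{-1}n^{-1}\Delta^{-2})$ for each $\theta$, where $\Delta=\max\{\dist(\theta,\Omega),1/n\}$. These terms add up to $O_J(n/N)$. By \eqref{eq_discard}, the other terms contribute at most $J\pi^{-2}\log n+O_{J,\eta}(1)$.

(ii) Identify $\cV$ isometrically with the functions on $\T$ that are constant on the cells $[j/n,(j+1)/n)$, through $\iota f=n^{-1/2}\sum_{\theta\in\Theta_0}f(\theta)\psi_{0,\theta}$. Then
\begin{equation}
\label{eq_iota}
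\widehat{\iota f}(\xi)=\sum_{t\ge0}\sigma(t)\check f(t)e^{-2\pi i\xi t}-e^{-2\pi iN\xi}\sum_{t<0}\sigma(t)\check f(t)e^{-2\pi i\xi t},
\end{equation}
where $\sigma(t)=w_0(|t+\frac12|)\,(\pi t/n)/\sin(\pi t/n)$ is bounded and tends to $1$ as $t/n\to0$. Let $U_0$ be spanned by the cells with midpoint in $\Omega$. Its dimension is at most $n|\Omega|+J$, and its error is estimated in (i). We improve $U_0$ at each edge and each scale.

\textbf{Step 1: the model correction.} Let $\mathcal T(F)=\int_0^\infty(|P_+F|^2+|P_-F|^2)$. By \eqref{eq_mellin}, up to errors $O(h^{-1/2})$,
\[
\mathcal T(\Phi_s^+)=\lambda,\qquad\mathcal T(\Phi_s^-)=1-\lambda,\qquad\mathcal T(F_s^+)=1-2\lambda(1-\lambda).
\]
Let $s_1=\frac1{2\pi}\log\frac{1-\mu}\mu$ and $s_0>s_1$. For $0<|s|<s_1$ replace $F_s^+$ by both functions $\Phi_s^\pm$. For the other $|s|\le s_0$ replace it by $\Phi_s^+$ if $s\le0$, and by $\Phi_s^-$ if $s>0$. This adds at most $hs_1/\pi$ functions. The resulting increase in the sum of the values of $\mathcal T$, which we call the \emph{gain}, is approximately $h/2\pi$ times a Riemann sum for
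\[
\int_\R\Bigl(2\lambda(1-\lambda)-\min\{\lambda,1-\lambda\}\mathbf 1_{\{|s|\ge s_1\}}\Bigr)ds=\frac1\pi\Bigl(1-\log\frac1{1-\mu}\Bigr).
\]
We fix $s_0$ and then $h$ so large that the gain is at least
\begin{equation}
\label{eq_gain}
2+\frac{h+\log2}{2\pi^2}\Bigl(1-\log\frac1{1-\mu}-\frac{\eta'}2\Bigr),
\end{equation}
and so that $e^h$ is a power of two.

Next we approximate the finitely many $F_s^+$ by orthonormal dyadic step functions of mesh $2^{-k}$ supported in $[1,e^h]$, and redefine $F_s^-$ and $\Phi_s^\pm$ accordingly. We fix $k\ge2$ so large that the gain drops by at most $1$, even if the lower limit of integration in $\mathcal T$ is moved by up to $2^{-k}$. This describes a left edge. For a right edge we reflect all functions, which only exchanges $P_+$ and $P_-$.

\textbf{Step 2: placing the corrections.} Consider the scales $\ell=(2e^h)^{-j}$, $j\in\Z$, with $n^{-1}\log N\le\ell\le1/\log N$. Their number is $(1+o(1))\log n/(h+\log2)$, which is at most $h^{-1}\log n$ for large $N$. For each edge and each scale, let $c$ be a point of $2^{-k}\ell\,\Z$ nearest to the edge. For large $N$, the zones $\{\ell<|\xi-c|<e^h\ell\}$ are disjoint, and each has one half inside $\Omega$ and the other half outside. The rescaled functions $F_{\ell,c}$ of Step 1 are supported in the corresponding zone and are constant on cells.

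We obtain $U$ from $U_0$ by passing to the orthogonal complement of the rescaled $F_s^+$ and adding their rescaled replacements. The dimension grows by at most $2Js_1\pi^{-1}\log n$, as claimed. By \eqref{eq_iota}, \eqref{eq_zoom} and the Riemann--Lebesgue lemma,
\[
\langle T_\Omega\iota F_{\ell,c},\iota F_{\ell,c}\rangle=\mathcal T(F)+o(1)
\]
for each function $F$ of Step 1, with the lower limit in $\mathcal T$ moved by at most $2^{-k}$. Thus, for large $N$, each zone increases $\tr(P_UT_\Omega)$ by at least the second term of \eqref{eq_gain}. Subtracting these gains from the bound in (i) gives the error estimate.

\textbf{Step 3: the frame.} The space $U$ has an orthonormal basis with three kinds of elements. Outside the zones we use normalized indicators of cells. In the half of a zone that lies in $\Omega$, we use the Haar functions supported in its dyadic intervals of length $2^{-k}\ell$. What remains of $U$ in that zone is a space of step functions of mesh $2^{-k}\ell$. It has bounded dimension and depends only on $\ell$, $c$ and the orientation of the edge, and we fix an orthonormal basis for it.

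List all cell indicators, all Haar functions, and these local bases for all scales $\ell$, all $c\in2^{-k}\ell\,\Z$ and both orientations. The list does not depend on $\Omega$, and it has at most $2n+O(n/\log N)\le3n$ elements. At a given scale each point lies in $O(1)$ of the listed zones, so the frame operator of the list has norm $O(\log N)$. After we multiply all elements by $(\log N)^{-3/4}$, the frame operator $\mathcal S$ satisfies $\mathcal S\le1$. Adding the $n$ columns of $(1-\mathcal S)^{1/2}$ makes the frame tight. \qed

\subsection{Proof of Lemma \ref{lem_filter}}
Let $b=L/(\pi^2(1-2\eta))$. The function
\[
O(y)=\exp\Bigl(-\frac{iL}\pi\log\frac{b+y}{b-y}\Bigr)
\]
is holomorphic and bounded by $1$ in the lower half-plane. On the real line its modulus is $1$ for $|y|<b$ and $e^{-L}$ for $|y|>b$. Define $g$ by $\widehat g(y)=e^{2\pi i(1-2\eta)y}O(y)\widehat w(y)$. By the Paley--Wiener theorem, $g$ is supported in $[\eta,\infty)$. The choice of $b$ cancels the linear part of the phase, so $e^{2\pi i(1-2\eta)y}O(y)=1+O(|y|^3/L^2)$ for $|y|\le b/2$. By dominated convergence, $\|g-w\|_\infty\to0$, uniformly in $w$.

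Let $\chi$ be the Ehrenpreis cutoff obtained by convolving $\mathbf 1_{[-3/4,3/4]}$ with $L$ copies of the uniform density on $[-\frac1{4L},\frac1{4L}]$. It equals $1$ on $[-\frac12,\frac12]$, vanishes outside $[-1,1]$, and satisfies $|\widehat\chi(y)|\le\frac32\min\{1,(2L/(\pi|y|))^L\}$. Hence the integral of $(1+|y|)^2|\widehat\chi(y)|$ is $O(L^3)$ over $\R$, and $O(L^3e^{-L})$ over $|y|>2L$.

Put $\widetilde w(x)=g(x)\chi(\eta x)$. It has the required support, and $\|\widetilde w-w\|_\infty\le\|g-w\|_\infty$. Moreover, $\widehat{\widetilde w}(y)=\int\widehat g(y-\eta x)\widehat\chi(x)\,dx$. If $|y|>b+2\eta L$, then for each $x$ either $|y-\eta x|>b$ or $|x|>2L$, and both cases gain a factor $e^{-L}$. Since $1+|y|\le(1+|y-\eta x|)(1+|x|)$, the stated bound follows. \qed

\end{document}
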